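\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\E}{\mathbb{E}}

\title{Limits of Clustering under Local Stability:\\
Lower Bounds for $k$-Median and $k$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster is $\alpha$-locally perturbation resilient if it remains optimal however the distances
are stretched by factors of at most $\alpha$. Balcan and White (2017) showed that local search for
$k$-median finds all such clusters when $\alpha>3$. Their proof rests on a uniform version of the
approximation guarantee, and they asked which other approximation algorithms satisfy it.

In this work, we limit how far both the result and the method can be improved, assuming
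$P\neq NP$. First, no polynomial-time algorithm outputs a partition containing every
$\alpha$-locally resilient cluster when $\alpha<5/3$ for $k$-median, or when $\alpha<\sqrt3$ for
$k$-means. Under the Small-Set Expansion Hypothesis, the $k$-median bound also rises to $\sqrt3$.
These bounds hold in general metrics where every point may be a center. Second, when the allowed
centers are part of the input, the uniform guarantee cannot be achieved with a cost factor below
$2$ for $k$-median or below $5$ for $k$-means. Both problems have approximation algorithms with
smaller ratios, so uniformity is strictly harder than approximation. Under the Small-Set Expansion
Hypothesis, the bound of $2$ holds even when every point may be a center.
\end{abstract}

\section{Introduction}

The $k$-median and $k$-means problems ask for $k$ centers in a metric space that minimize the total
distance, or total squared distance, from the points to their centers. Both are NP-hard, and a large
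literature explains why meaningful instances may still be easy. One influential explanation is
perturbation resilience~\cite{BL}: the optimal clustering should survive any stretching of the
distances by factors of at most $\alpha$. Such instances are solvable in polynomial time for
$\alpha\geq2$~\cite{AMM}.

A single ambiguous point is enough to violate this assumption. Balcan and White~\cite{BW} therefore
introduced \emph{local} perturbation resilience ($\alpha$-LPR), which concerns one cluster at a time
and promises nothing about the other points. For $k$-center, they proved that every
$\alpha$-approximate solution contains all $\alpha$-LPR clusters. This gives the threshold $2$, which
is optimal unless $NP=RP$~\cite{BHW}. For $k$-median, a good ratio alone is not enough. They
identified a stronger, \emph{uniform} approximation guarantee that does suffice, and proved that
local search has it with factor $3+\epsilon$.

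Since then, the approximation ratio for $k$-median has dropped below $2$~\cite{Buhai,OpenAI}. This
leads to two questions. \emph{(1)} How small can $\alpha$ be if an efficient algorithm is to find
all $\alpha$-LPR clusters? \emph{(2)} Can the best approximation algorithms be made uniform at no
loss in their ratios? The second is a quantitative form of the question that closes~\cite{BW}. We
give a lower bound for the first question and a negative answer to the second.

\subsection{Our results and techniques}

In the \emph{standard} model, which is the model of~\cite{BW}, every point may be a center. In the
\emph{supplier} model, the input lists the allowed centers. The factor $\alpha$ always multiplies
distances, so for $k$-means the corresponding cost factor is $\alpha^2$. All lower bounds assume
$P\neq NP$, and some also assume the Small-Set Expansion Hypothesis (SSEH)~\cite{RS}.

\paragraph{Local perturbation resilience}
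In Section~\ref{sec:lpr}, we show that exact recovery of the $\alpha$-LPR clusters in the standard
model is hard for $\alpha<5/3$ ($k$-median) and $\alpha<\sqrt3$ ($k$-means). Under SSEH it is hard
for $k$-median whenever $\alpha<\sqrt3$. The algorithm may output any partition. It need not name
centers, use $k$ parts, or approximate the objective. Under SSEH, the constant $3$ of~\cite{BW}
therefore cannot be lowered past $1.732$. To our knowledge, no explicit constant greater than $1$
had been published as a lower bound for this problem.

\paragraph{Uniform approximation}
In Section~\ref{sec:uniform}, we show that in the supplier model it is hard to find a uniform
solution with cost factor below $2$ for $k$-median, or below $5$ for $k$-means. In the same model,
$k$-median can be approximated within $1.95$~\cite{Buhai}, and within $1+2/e+\epsilon$ according
to~\cite{OpenAI}. Metric $k$-means can be approximated within $4.9+\epsilon$~\cite{Spectral}. So
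none of these ratios can be attained uniformly.\footnote{For randomized algorithms, replace
$P\neq NP$ by $NP\not\subseteq BPP$ throughout.} Under SSEH, we obtain hardness for all $\alpha<2$
in the standard model, for both objectives.

\paragraph{Techniques}
A gap in the optimal cost cannot give a lower bound above the approximation ratio. Our instances
instead have many \emph{sites}, each surrounded by its own clients, and $k$ is slightly smaller than
the number of sites. The difficulty lies in choosing the few sites that get no center. A hidden
collection of sites is cheap to close, because a small number of shared \emph{hubs} can serve their
clients.

Suppose that a client is at distance $1$ from its site and $2$ from its hubs, and that it must
travel $4$ if none of these is open. Under any $\alpha$-perturbation, closing a hidden site costs at
most $2\alpha-1$ per client. Reopening a site that the hubs do not serve saves at least $4-\alpha$
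per client. The exchange is profitable when $\alpha<5/3$. The other sites are untouched, so it does
not matter how their costs were perturbed.

Two further ideas are needed. A solution might open a huge number of hubs and pay for them by closing
the sites they serve. We prevent this by spreading the hidden sites over many scales
(Section~\ref{sec:cover}). Also, the hidden collection need not be unique, so no particular site is
closed under all perturbations. We therefore let two instances compete for one budget of centers,
and we build a single resilient cluster that records the winner.

\subsection{Related work}

\paragraph{Clustering}
Approximating $k$-median within less than $1+2/e$ is NP-hard in the supplier model~\cite{GK,JMS}. In
the standard model the same reduction gives $1+1/e$, and Anand and Lee~\cite{AL} obtain $1.416$ from
Unique Games. Like these works, we use shortest-path metrics of incidence graphs. Our way of
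bounding the effect of a client that becomes a center, by charging it for all of its hubs, appears
in~\cite{AL}.

\paragraph{Perturbation resilience}
Center proximity is a consequence of perturbation resilience. Under center proximity, $k$-median is
hard below $3$ with Steiner points~\cite{ABS} and below $2$ without them~\cite{BR}, but these
results do not extend to resilience. Hardness for resilient Euclidean instances has been studied for
factors close to $1$~\cite{FKS,KMZ}. Cohen-Addad and Schwiegelshohn~\cite{CS} give an example on
which local search fails below $3$, whereas our bounds apply to all efficient algorithms. An
$\alpha$-certified algorithm~\cite{MM} returns an optimal clustering of some $\alpha$-perturbation.
That clustering contains every $\alpha$-LPR cluster, so Theorem~\ref{thm:lpr} is also a lower bound
for certified algorithms.

\paragraph{Hardness of covering}
Our covering problem is a relative of Minimum $k$-Union~\cite{CDM}. The use of geometrically spaced
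scales is inspired by the hardness of unique coverage~\cite{DFHS}. The step from choosing between
two formulas to solving SAT is due to Selman~\cite{Selman}.

\section{Preliminaries}

An instance consists of a finite metric space $(S,d)$ and an integer $k$. A solution is a set $X$ of
$k$ allowed centers together with an assignment $\sigma:S\to X$. Its cost is
$\sum_v d(v,\sigma(v))^p$, where $p=1$ for $k$-median and $p=2$ for $k$-means. Its clusters are the
sets $\sigma^{-1}(x)$. An \emph{$\alpha$-perturbation} is a distance function $d'$, not necessarily
a metric, with $d\leq d'\leq\alpha d$.

\begin{definition}[\cite{BW}]
A set $C\subseteq S$ is an \emph{$\alpha$-LPR cluster} if it is a cluster of every optimal solution
under every $\alpha$-perturbation.
\end{definition}

Restricting to metric perturbations only adds resilient clusters, so our lower bounds apply to that
variant as well. Both of our main proofs use one inequality.

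\begin{definition}
A solution $(X,\sigma)$ is \emph{$\alpha$-locked} if
\begin{equation}\label{eq:lock}
\sum_{v\in M}\Big(d(v,\sigma(v))^p-\alpha^p\,d(v,Y)^p\Big)\leq0
\end{equation}
for every nonempty set $Y$ of at most $k$ allowed centers and every $M\subseteq S$ that contains all
$v$ with $\sigma(v)\notin Y$. The set $X$ is \emph{$\alpha$-uniform} if $(X,\sigma)$ is
$\alpha$-locked for some $\sigma$ that sends each point to a nearest center.
\end{definition}

Uniformity is the sufficient condition of~\cite[Lemma 7]{BW}.\footnote{We use the form that appears
in the proof of that lemma and that is verified there for local search. A point whose center is not
in $Y$ is charged $\alpha d(v,Y)$, and any other point is charged
$\min(d(v,X),\alpha d(v,Y))$. The displayed statement of the lemma charges some points twice.}
Taking $M=S$ shows that an $\alpha$-uniform set is an $\alpha^p$-approximation. Taking $Y=X$ and
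$M=\{v\}$ shows that every $\alpha$-locked solution satisfies
\begin{equation}\label{eq:near}
d(v,\sigma(v))\leq\alpha\,d(v,X)\qquad\text{for all }v\in S.
\end{equation}

\begin{fact}\label{fact:lock}
A solution that is optimal under some $\alpha$-perturbation $d'$ is $\alpha$-locked.
\end{fact}

\begin{proof}
Use the centers $Y$, send each point of $M$ to its nearest center in $Y$, and leave the other points
where they are. Optimality under $d'$ gives
$\sum_M d'(v,\sigma(v))^p\leq\sum_M d'(v,Y)^p$. Now apply $d\leq d'$ on the left and
$d'\leq\alpha d$ on the right.
\end{proof}

SSEH~\cite{RS} states that for every $\eta>0$ there is a $\delta>0$ for which the following is
NP-hard. Given a regular graph, distinguish the case in which some set containing a $\delta$
fraction of the vertices has edge expansion at most $\eta$ from the case in which all such sets have
edge expansion at least $1-\eta$.

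\section{Hard covering systems}\label{sec:cover}

In this section, we describe the problem from which both reductions start. Fix an integer $K\geq2$.

A \emph{system} consists of a set $U$ of \emph{hubs}, a positive integer $s$, and a set $E$ of at
least $Ks$ \emph{sites}. Each site has an explicitly given distribution over subsets of $U$, called
its \emph{requests}. For $H\subseteq U$, let $\cov_H(e)$ be the probability that a request of $e$
meets $H$. Let $N(H)$ be the number of sites with $\cov_H(e)\geq1/K$. Then for every $F\subseteq E$,
\begin{equation}\label{eq:cov}
\sum_{e\in F}\cov_H(e)\leq N(H)+|F|/K.
\end{equation}

\begin{definition}
A system is \emph{complete} if there are $H^*\subseteq U$ and $T\subseteq E$ with $|H^*|\leq s$,
$|T|=Ks$, and $\sum_{e\in T}(1-\cov_{H^*}(e))\leq s$. It is \emph{sound} if $N(H)\leq s+|H|/K$ for
all $H\subseteq U$. It is \emph{$t$-sound} if it is sound and also $N(H)\leq s$ whenever
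$|H|\leq Kts$.
\end{definition}

So in a complete system each hub of $H^*$ pays for about $K$ sites, while in a sound system it takes
about $K$ hubs to serve even a small part of one site.

\begin{theorem}\label{thm:cover}
For every $K\geq 2$, there is a polynomial-time reduction that maps satisfiable formulas to complete
systems and unsatisfiable formulas to sound systems. Under SSEH, there are a constant $t$ and such a
reduction in which all requests have size at most $t$ and unsatisfiable formulas map to $t$-sound
systems. In both cases, the reduction can multiply its value of $s$ by any prescribed polynomially
bounded positive integer.
\end{theorem}

\begin{proof}[Proof sketch]
Label Cover and small-set expansion each give a base system in which few hubs cover few sites well,
unless the formula is satisfiable. We form levels whose sites are tuples of base sites, and a request
of a tuple is the union of one request from each coordinate. From one level to the next, the tuples
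double in length and the number of sites is halved. The planted hubs cover about the same number of
sites on every level. In the unsatisfiable case, a set of hubs is efficient only on the few levels
that match its size. The full proof is in Appendix~\ref{app:cover}.
\end{proof}

\paragraph{From systems to graphs}
Given a length $b>1$ and an integer $W$, the \emph{graph of a system} has a vertex for each site and
each hub, and $W$ \emph{clients} for each site. The clients of a site are divided among its requests
in proportion to their probabilities, with each share rounded up or down. A client has an edge of
length $1$ to its site and an edge of length $b$ to each hub in its request.

The \emph{weight} of a set of points is its size divided by $W$, and we divide~\eqref{eq:lock} by
$W$ as well. Thus the clients of one site have weight $1$. Given centers $X$, a site is \emph{open}
if it is in $X$ and \emph{closed} otherwise. We write $H(X)$ for the hubs in $X$, and $H^+(X)$ for
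the hubs that are in $X$ or adjacent to a client in $X$.

In both reductions, $m$ is a large constant and
\[
K=m^6,\qquad \Delta=m^3s,\qquad\text{so that}\qquad \Delta^2/(Ks)=s.
\]
The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend on $\alpha$ but not on $m$, and we
choose $m$ last. We take $W$ polynomially bounded and so large that the rounding affects total
weight at most $1/m$.

\section{Uniform approximation}\label{sec:uniform}

In this section, we show that uniform solutions are hard to find at factors for which approximate
solutions are easy to find.

\begin{theorem}\label{thm:uniform}
Fix $p\in\{1,2\}$ and $\alpha\geq1$, and assume $P\neq NP$. In each of the following cases, no
polynomial-time algorithm finds an $\alpha$-uniform set of centers for every instance:
\begin{enumerate}
\item[(a)] the supplier model, with $\alpha^p<(3^p+1)/2$;
\item[(b)] the standard model, with $\alpha<2$, assuming SSEH.
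\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $2\alpha^p<3^p+1$, so we can fix a rational $b\in(1,2)$ with
\begin{equation}\label{eq:b}
(b+2)^p+1-\alpha^p(1+b^p)>0.
\end{equation}
Take a system from Theorem~\ref{thm:cover}, using the second reduction in case (b). Let $d$ be the
minimum of $b+2$ and the shortest-path distance in its graph, and let $k=|E|-\Delta$. In case (a),
the allowed centers are the sites and the hubs.

Suppose we are given an $\alpha$-uniform set $X$, and write $H=H(X)$ and $H^+=H^+(X)$. We accept if
$H$ violates soundness or, in case (b), if $H^+$ violates $t$-soundness. This test takes polynomial
time and never accepts an unsatisfiable formula. It remains to derive a contradiction when the system
is complete and the test rejects.

Let $\sigma$ witness uniformity. Let $Q=X\setminus E$ and let $F$ be the set of closed sites, so that
$|F|=|Q|+\Delta$. Call the sites, hubs and centers \emph{exceptional}. For large $W$, they have
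weight at most $1/m$. Since $b>1$, each non-exceptional client of an open site is assigned to that
site.

\emph{Step 1: $|Q|=O(\Delta)$.}
Let $r=3$ in case (a) and $r=2$ in case (b), so that $r>\alpha$. A non-exceptional client of a closed
site is at distance at least $r$ from $X$, unless its request meets $H$. The test rejected, so
by~\eqref{eq:cov} the clients of closed sites whose requests meet $H$ have weight $O(s+|Q|/K)$.

Obtain $Y$ from $X$ by replacing $Q$ with $|Q|$ closed sites. Let $M$ consist of the clients of these
sites and all points assigned to $Q$. Apart from exceptional points, every other point of $M$ is a
client of one of the $\Delta$ sites that remain closed. So~\eqref{eq:lock} gives
\[
(r^p-\alpha^p)\,|Q|\leq O(\Delta+|Q|/K).
\]
For large $m$, this yields $|Q|=O(\Delta)$ and $|F|=O(\Delta)$.

In particular $|Q|\leq Ks$. In case (a) we have $H^+=H$, so $N(H^+)\leq2s$. In case (b) we have
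$|H^+|\leq t|Q|\leq Kts$, so $N(H^+)\leq s$.

\emph{Step 2: the exchange.}
At most $|Q|$ sites have a client in $X$. Hence there is a set $F'$ of $\Delta$ closed sites with no
client in $X$. Let $v$ be a client of such a site whose request misses $H^+$. A path from $v$ to $X$
that starts through the site has length at least $2+b$, and one that starts through a hub has length
at least $2b+1$. So $d(v,X)=b+2$. By~\eqref{eq:cov}, this holds for all clients of $F'$ except for
weight $O(s)$.

For large $m$, at least $Ks/2$ sites of $T$ are open. The points assigned to them, other than their
own clients, have total weight $O(\Delta)$. Let $T'$ be the $\Delta+s$ open sites of $T$ that receive
the least of this weight. Together they receive $O(\Delta^2/(Ks))=O(s)$.

Let $Y=(X\setminus T')\cup F'\cup H^*$, which has at most $k$ points. Let $M$ consist of the clients
of $F'$ and all points assigned to $T'$. The clients of $F'$ are within distance $1$ of $Y$. By
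completeness, the clients of $T'$ are within distance $b$ of $Y$, except for weight $O(s)$.
So~\eqref{eq:lock} gives
\[
\Delta\big((b+2)^p-\alpha^p\big)+\Delta\big(1-\alpha^pb^p\big)\leq O(s).
\]
Since $\Delta=m^3s$, this contradicts~\eqref{eq:b} for large $m$.
\end{proof}

\section{Local perturbation resilience}\label{sec:lpr}

In this section, we prove a lower bound for recovering LPR clusters by any method.

\begin{theorem}\label{thm:lpr}
Fix $\alpha\geq1$ and assume $P\neq NP$. In the standard model and in each of the following cases,
no polynomial-time algorithm outputs, for every instance, a partition that has each $\alpha$-LPR
cluster as a part:
\begin{enumerate}
\item[(a)] $k$-median, with $\alpha<5/3$;
\item[(b)] $k$-means, with $\alpha<\sqrt3$;
\item[(c)] $k$-median, with $\alpha<\sqrt3$, assuming SSEH.
\end{enumerate}
\end{theorem}

\paragraph{Proof idea for Theorem~\ref{thm:lpr}}
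A perturbation can move a client from its open site to a hub unless $b>\alpha$. We must therefore
place the hubs farther away, which is why the constants are smaller than in
Theorem~\ref{thm:uniform}. We put a complete system and a sound system in one instance. The exchange
argument forces almost all of the shortage of centers into the complete one. A layer of
\emph{relays} attached to the second system is worth opening when the shortage falls there. A
\emph{probe} point is worth opening exactly when most relays are closed. Finally, the cluster of a
\emph{marker} contains the probe exactly when the probe is not a center. The two layers keep the
marker far from all points whose assignment is unstable.

\paragraph{The construction}
We use the following constants, where $\theta=1/(\beta-1)$.
\[
\begin{array}{c|ccccc}
\text{case}&p&\beta&b&r&\theta\\\hline
\text{(a)}&1&5/3&2&4&3/2\\
\text{(b)}&2&\sqrt3&\sqrt3&2\sqrt3&(1+\sqrt3)/2\\
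\text{(c)}&1&\sqrt3&\sqrt3&2+\sqrt3&(1+\sqrt3)/2
\end{array}
\]
In each case $\alpha<\beta<2$ and $1<\theta<\beta\leq b$. The definition of $\theta$ gives
$\theta+1=\beta\theta$ and $\theta^2+(1+\beta)\theta=\beta^2\theta^2$. Substituting the values
verifies that
\begin{align}
r^p+1&\geq\beta^p(1+b^p),\label{eq:L0}\\
\min\{\theta+1+b,\ \beta\theta+\theta^2\}&\geq\beta^2\theta,\label{eq:L1}\\
(1+\beta)\theta&\geq\max\{1+b,\ \beta^2\},\label{eq:L2}\\
\min\{2b+3,\ 1+\beta^2\theta^2\}&\geq\beta(b+2),\label{eq:L3}\\
(1+\beta)\theta^2+\beta\theta&\geq\beta(\theta+1+b).\label{eq:L4}
\end{align}

Take two systems from Theorem~\ref{thm:cover}, numbered $0$ and $1$, with site sets $E_0,E_1$ and the
same value $s\geq m$. In case (c) we use the second reduction, and ``sound'' will mean $t$-sound.
Start with the disjoint union of their graphs and add the following vertices.
\begin{itemize}
\item A \emph{root} $\rho$, a \emph{probe} $y$, a \emph{marker} $c$, and $q=ms$ \emph{relays}. The
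root has an edge of length $1+b$ to every site and every hub, and an edge of length
$(1+\beta)\theta$ to every relay. The edge $yc$ has length $\beta\theta$.
\item For each site $e\in E_1$ and each relay $z$, \emph{sensors} of total weight $1/(mq)$. Each has
an edge of length $\theta$ to $e$ and an edge of length $\beta\theta$ to $z$.
\item For each relay $z$, \emph{followers} of total weight $1/m$. Each has an edge of length
$\theta^2$ to $z$ and an edge of length $\beta\theta^2$ to $y$.
\item At each of $\rho$ and $c$, a set of $mn_0$ \emph{leaves} attached by edges of length $1$, where
$n_0$ is the number of vertices that are not leaves.
\end{itemize}
A path from a site of $E_1$ to the marker has the form
\[
\text{site}\ \overset{\theta}{\text{---}}\ \text{sensor}\ \overset{\beta\theta}{\text{---}}\
\text{relay}\ \overset{\theta^2}{\text{---}}\ \text{follower}\ \overset{\beta\theta^2}{\text{---}}\
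y\ \overset{\beta\theta}{\text{---}}\ c.
\]
The sensors of one site have weight $1/m$, and all followers together have weight $s$. Let $d$ be the
shortest-path metric, which has diameter $O(1)$. Let $k=|E_0|+|E_1|+2-\Delta$, and let $C$ consist of
$c$ and its leaves.

\paragraph{Formal analysis of Theorem~\ref{thm:lpr}}
Assume that one system is complete, with witnesses $H^*$ and $T$, and that the other is sound. Fix an
$\alpha$-locked solution $(X,\sigma)$.

The \emph{members} of a site are its clients and sensors. A site is \emph{empty} if it is closed and
none of its members is in $X$. The \emph{exceptional} points are the sites, hubs, relays, $\rho$,
$y$, $c$, and the points of $X$. Their number is bounded independently of $W$. We take $W$ to be a
multiple of $mq$ so large that they have weight at most $1/m$. All other points are \emph{ordinary}.

\begin{lemma}\label{lem:basic}
Both $\rho$ and $c$ are in $X$. Each ordinary leaf is assigned to its neighbor. Each ordinary member
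of an open site is assigned to that site.
\end{lemma}

\begin{proof}
A leaf is at distance $1$ from its neighbor and at least $2$ from every other point. A client is at
distance $1$ from its site and at least $\beta$ from every other point. A sensor is at distance
$\theta$ from its site and at least $\beta\theta=\theta+1$ from every other point.
By~\eqref{eq:near}, an ordinary point of one of these kinds is assigned to that nearest neighbor
whenever the neighbor is in $X$.

Suppose one or both of $\rho,c$ are missing from $X$. Obtain $Y$ by inserting them in place of
equally many centers outside $\{\rho,c\}$. Let $M$ consist of the leaves of the inserted points and
all points that lose their center. At least $(m-1)n_0$ of these leaves are ordinary, and each
ordinary one contributes at least $2^p-\alpha^p$ to~\eqref{eq:lock}, before division by $W$. The set
$M$ has only $O(n_0)$ other points. This is a contradiction for large $m$.
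\end{proof}

Let $Q$ be the set of centers other than $\rho$, $c$ and the sites, and let $F$ be the set of closed
sites. Then $|F|=|Q|+\Delta$, so at least $\Delta$ sites are empty.

\begin{lemma}\label{lem:reopen}
Let $Q'\subseteq Q$ and $F'\subseteq F$ have the same size. Let $\ell$ be the weight of the ordinary
points that are assigned to $Q'$ and are not members of sites in $F'$. Then $|Q'|=O(\ell+1/m)$. In
particular, $|Q|$ and $|F|$ are $O(\Delta)$, and every center in $Q$ is assigned an ordinary point.
\end{lemma}

\begin{proof}
Let $Y=(X\setminus Q')\cup F'$. Let $M$ consist of the members of $F'$ and the points assigned to
$Q'$. By the distances listed in the previous proof, each ordinary client of $F'$ contributes at
least $\beta^p-\alpha^p$ to~\eqref{eq:lock}, and each ordinary sensor of $F'$ contributes a
nonnegative amount. The rest of $M$ has weight at most $\ell+1/m$. This proves the bound.

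For $Q'=Q$, the points counted by $\ell$ are followers or members of the $\Delta$ sites that remain
closed, so $\ell=O(\Delta)$. For a single center with no ordinary point, the bound would read
$1=O(1/m)$, which fails for large $m$.
\end{proof}

The \emph{foreign load} of an open site is the weight of the points assigned to it that are not its
members. By Lemmas~\ref{lem:basic} and~\ref{lem:reopen}, the total foreign load is $O(\Delta)$, and
at least $Ks/2$ sites of $T$ are open. We use these two facts in the next two lemmas.

\begin{lemma}\label{lem:add}
Let $x\notin X$, and let $P$ be a set of points other than $x$ such that $d(v,X)\geq\beta\,d(v,x)$
for all $v\in P$. Then $P$ has weight $O(1)$.
\end{lemma}

\begin{proof}
Some open site $e\in T$ has foreign load at most $1$, so the points assigned to $e$ have weight at
most $3$. Let $Y=(X\setminus\{e\})\cup\{x\}$, and let $M=P\cup\sigma^{-1}(e)$. All nonzero distances
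are at least $1$, so each point of $P$ contributes at least $\beta^p-\alpha^p$ to~\eqref{eq:lock}.
\end{proof}

\begin{lemma}\label{lem:empty}
The sound system has $O(s)$ empty sites.
\end{lemma}

\begin{proof}
Let $F'$ be the set of these sites, and let $f=|F'|=O(\Delta)$. Within the sound system, let
$H=H(X)$ in cases (a) and (b), and let $H=H^+(X)$ in case (c). Since $|Q|\leq Ks$, soundness gives
$N(H)\leq2s$. By~\eqref{eq:cov}, the clients of $F'$ whose requests meet $H$ have weight $O(s)$.

Let $v$ be any other client of $F'$. A path from an empty site to $X$ reaches a hub, a relay or the
root, so by~\eqref{eq:L2} it has length at least $1+b$. Hence a path from $v$ to $X$ that starts
through its site has length at least $b+2$. A path that starts through a hub has length at least
$2b$, and at least $2b+1$ in case (c). In every case, $d(v,X)\geq r$.

Let $T'$ be the $f+s$ open sites of $T$ with the least foreign load. Their total foreign load is
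$O(\Delta^2/(Ks))=O(s)$, and their sensors have weight at most $(f+s)/m$. Let
$Y=(X\setminus T')\cup F'\cup H^*$. Let $M$ consist of the clients of $F'$ and all points assigned to
$T'$. The clients of $T'$ are within distance $b$ of $Y$, except for weight $O(s)$.
So~\eqref{eq:lock} gives
\[
f\big(r^p-\alpha^p\big)+f\big(1-\alpha^pb^p\big)\leq O(s+f/m).
\]
By~\eqref{eq:L0} and $\alpha<\beta$, the left side is $\Omega(f)$. Thus $f=O(s)$ for large $m$.
\end{proof}

Now we show that the probe detects which system is complete.

\begin{lemma}\label{lem:zero}
If system $0$ is complete and system $1$ is sound, then $y\in X$.
\end{lemma}

\begin{proof}
Let $Q'$ be the set of centers in $Q$ that are relays, sensors, followers, or hubs or clients of
system $1$. At most $|Q'|$ sites of $E_1$ are closed but not empty. Choose $F'\subseteq F$ of size
$|Q'|$ that contains all of them.

A client of system $0$ is at distance $b+2$ from $\rho$. Every path from it to $Q'$ passes through
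$\rho$ and has length at least $2b+3$. By~\eqref{eq:near} and~\eqref{eq:L3}, it is not assigned to
$Q'$. So the points counted by $\ell$ in Lemma~\ref{lem:reopen} are followers or members of empty
sites of $E_1$. By Lemma~\ref{lem:empty} they have weight $O(s)$, and therefore $|Q'|=O(s)$.

Call a relay \emph{clear} if neither it nor any of its sensors or followers is in $X$. There are $ms$
relays, so at least half of them are clear. Suppose $y\notin X$, and let $v$ be a follower of a clear
relay. A path from $v$ to $X$ that avoids $y$ must reach a site or the root, so it has length at
least $\theta^2+(1+\beta)\theta=\beta^2\theta^2$. A path through $y$ has length at least
$\beta\theta^2+\beta\theta=\beta^2\theta^2$. Hence $d(v,X)\geq\beta\,d(v,y)$. These followers have
weight at least $s/2\geq m/2$, which contradicts Lemma~\ref{lem:add}.
\end{proof}

\begin{lemma}\label{lem:one}
If system $1$ is complete and system $0$ is sound, then $X$ contains every relay, and it contains
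neither $y$ nor any follower.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:empty}, at least $\Delta/2$ sites of $E_1$ are empty. Suppose a relay $z$ is not in
$X$, and let $v$ be a sensor that joins $z$ to an empty site. A path from $v$ to $X$ has length at
least $\theta+1+b$ if it starts through the site, and at least $\beta\theta+\theta^2$ if it starts
through $z$. By~\eqref{eq:L1}, $d(v,X)\geq\beta\,d(v,z)$. These sensors have weight at least
$\Delta/(2mq)=m/2$, which contradicts Lemma~\ref{lem:add}. So every relay is in $X$.

Next, suppose that $x\in X$ is $y$ or a follower. We use~\eqref{eq:near} to show that no ordinary
point is assigned to $x$, contrary to Lemma~\ref{lem:reopen}. Leaves are handled by
Lemma~\ref{lem:basic}. An ordinary follower is at distance $\theta^2$ from its relay and at least
$\beta\theta^2$ from $x$. A sensor is at distance $\beta\theta$ from its relay and at least
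$\beta\theta+\theta^2$ from $x$, so~\eqref{eq:L1} applies. A client is at distance $b+2$ from $\rho$
and at least $1+(1+\beta)\theta+\theta^2=1+\beta^2\theta^2$ from $x$, so~\eqref{eq:L3} applies.
\end{proof}

\begin{lemma}\label{lem:marker}
The cluster $\sigma^{-1}(c)$ equals $C$ if system $0$ is the complete one, and it equals
$C\cup\{y\}$ if system $1$ is the complete one.
\end{lemma}

\begin{proof}
First we show that $d(v,C)\geq\beta\,d(v,X)$ for every $v\notin C\cup\{y\}$. A follower is at
distance $\beta^2\theta^2$ from $C$. By Lemmas~\ref{lem:zero} and~\ref{lem:one}, it is within
$\beta\theta^2$ of $X$. Every other such point is within $\theta+1+b$ of $\rho$ and at distance at
least $(1+\beta)\theta^2+\beta\theta$ from $C$, so~\eqref{eq:L4} applies.

By~\eqref{eq:near}, no point outside $C\cup\{y\}$ is assigned to a center in $C$. A leaf of $c$ that
belonged to $X$ would therefore be assigned no ordinary point, contrary to Lemma~\ref{lem:reopen}.
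So $C\subseteq\sigma^{-1}(c)\subseteq C\cup\{y\}$.

If system $0$ is complete, then $y\in X$ and $\sigma(y)=y$. If system $1$ is complete, then by
Lemma~\ref{lem:one} every center other than $c$ is at distance at least $(1+\beta)\theta^2$ from $y$.
By~\eqref{eq:L2} this is at least $\beta\,d(y,c)$, so $\sigma(y)=c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpr}]
Suppose that one system is complete and the other is sound. By Fact~\ref{fact:lock} and
Lemma~\ref{lem:marker}, either $C$ or $C\cup\{y\}$ is an $\alpha$-LPR cluster, according to whether
system $0$ or system $1$ is complete.

To obtain rational distances, carry out the construction for some $\alpha'\in(\alpha,\beta)$, and
round each edge length up to a rational by a factor of at most $\alpha'/\alpha$. Every
$\alpha$-perturbation of the rounded metric is an $\alpha'$-perturbation of the original one, so the
same conclusion holds.

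Now assume the algorithm exists. Given a formula, let $\varphi_0$ and $\varphi_1$ be obtained by
setting its first variable to $0$ and to $1$. Apply Theorem~\ref{thm:cover} to both, scale them to a
common $s\geq m$, and run the algorithm on the instance above. Set the variable to $1$ if
$C\cup\{y\}$ is a part of the output, and to $0$ otherwise. If exactly one of
$\varphi_0,\varphi_1$ is satisfiable, we choose that one, because a partition cannot have both $C$
and $C\cup\{y\}$ as parts. So each step preserves satisfiability. Repeating for all variables and
checking the final assignment decides SAT in polynomial time.
\end{proof}

\section{Conclusion}

Assuming $P\neq NP$, the threshold for recovering the locally resilient $k$-median clusters is at
least $5/3$, and at least $\sqrt3$ under SSEH. The route through uniform approximation cannot go
below $2$, in the supplier model or, under SSEH, in the standard model. This is so even though
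approximation itself does go below $2$.

Neither lower bound meets the upper bound of $3+\epsilon$ from~\cite{BW}, and we do not determine the
exact thresholds. Theorem~\ref{thm:lpr} also concerns exact recovery, as does the $k$-median theorem
of~\cite{BW}. We leave open whether the same constants apply when a constant fraction of each
resilient cluster may be misclassified.

\appendix

\section{Proofs from Section~\ref{sec:cover}}\label{app:cover}

In this section, we prove Theorem~\ref{thm:cover}. Throughout, $L=48K^3$.

A \emph{base system} has sites with a probability distribution $\nu$, hubs with weights $w(u)>0$, and
for each site a distribution over requests of constant size. The values of $\nu$ and $w$ have a
polynomially bounded common denominator, and the total hub weight is polynomially bounded. For a
function $h$ from hubs to $[0,1]$, define
\[
w(h)=\sum_uw(u)h(u),\qquad
g_h(e)=\E_{R\sim e}\min\Big\{1,\sum_{u\in R}h(u)\Big\},\qquad
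\lambda(h)=\nu\Big\{e:g_h(e)\geq\frac1{2K}\Big\}.
\]
We require that $\E_\nu\,g_h\leq w(h)$ for all $h$. A base system comes with a rational constant
$\delta>0$ and an integer constant $t_0\geq1$ such that $t:=2^Lt_0\leq1/\delta$. We consider three
properties.
\begin{itemize}
\item[(Y)] There are a set $H_0$ of hubs and a set $T_0$ of sites with $w(H_0)\leq\delta$,
$\nu(T_0)\geq\delta/2$, and $\E_\nu[\,1-\cov_{H_0}(e)\mid e\in T_0\,]\leq1/K$.
\item[(N1)] If $w(h)\leq1/t_0$, then $\lambda(h)\leq(w(h)+\delta)/(8K^2)$.
\item[(N2)] We have $\delta\leq1/(K^2t^3)$, and if $w(h)\leq Kt\delta$, then
$\lambda(h)\leq\delta/(8K)$.
\end{itemize}

\begin{lemma}\label{lem:amplify}
A base system can be converted in polynomial time into a system such that (Y) implies completeness,
(N1) implies soundness, and (N1) with (N2) implies $t$-soundness. If all base requests are
singletons, then all requests have size at most $t$. The value of $s$ can be scaled as in
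Theorem~\ref{thm:cover}.
\end{lemma}

\begin{proof}
Let $B$ be an integer that makes all the counts below integral. Since $t$ is constant, a polynomially
bounded $B$ exists, and each multiple of it works too. Let $s=\delta B$, and replace each base hub
$u$ by $w(u)B$ clones.

For $0\leq j<L$, let $t_j=2^jt_0$. Level $j$ has $n_j=B/(12K^2t_j)$ sites. They are labeled by
$t_j$-tuples of base sites, with frequencies given exactly by the product distribution. Level $0$
alone has at least $2^Ls/(12K^2)\geq Ks$ sites. To draw a request of a site, draw a request for each
coordinate, take the union, and replace each hub in it by a uniformly random clone.

\emph{Completeness.}
Let $H^*$ consist of all clones of $H_0$, so $|H^*|\leq s$. Call a site planted if one of its
coordinates is in $T_0$. Since $t_j\delta\leq1$, the planted fraction of level $j$ is at least
$1-(1-\delta/2)^{t_j}\geq t_j\delta/4$. So there are at least $L\delta B/(48K^2)=Ks$ planted sites.
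For a random planted site, the first coordinate that lies in $T_0$ is distributed as $\nu$
conditioned on $T_0$. Hence $1-\cov_{H^*}$ has mean at most $1/K$ over the planted sites. Let $T$ be
the $Ks$ planted sites with the largest coverage.

\emph{Soundness.}
Given $H$, let $h(u)$ be the fraction of the clones of $u$ that are in $H$, and let $x=w(h)=|H|/B$.
There are at most $B/(6K^2t_0)$ sites, so $N(H)\leq|H|/K$ if $x>1/t_0$.

For any $x$, a site labeled $(e_1,\dots,e_{t_j})$ has coverage at most $\sum_ig_h(e_i)$. Suppose this
sum is at least $1/K$ and all its terms are below $1/(2K)$. Then
$\sum_{i\neq i'}g_h(e_i)g_h(e_{i'})\geq1/(2K^2)$. The mean of this last sum over level $j$ is at most
$t_j^2x^2$. By the union bound and Markov's inequality,
\begin{align*}
N(H)&\leq\sum_jn_j\Big(t_j\lambda(h)+\min\{1,\,2K^2t_j^2x^2\}\Big)\\
&=4KB\lambda(h)+\frac{B}{12K^2}\sum_j\min\Big\{\frac1{t_j},\,2K^2x^2t_j\Big\}.
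\end{align*}
Splitting the last sum at $t_j=1/(\sqrt2Kx)$ gives two geometric series, with total at most
$4\sqrt2Kx\leq6Kx$. So for $x\leq1/t_0$, property (N1) gives
\[
N(H)\leq\frac{|H|+s}{2K}+\frac{|H|}{2K}\leq s+\frac{|H|}K.
\]
Finally, assume (N2) and let $|H|\leq Kts$, so that $x\leq Kt\delta$. Then $4KB\lambda(h)\leq s/2$.
Since $\sum_jt_j\leq t$, the second term is at most $Bx^2t/6\leq sK^2t^3\delta/6\leq s/2$.
\end{proof}

For the first base system, we use the hardness of Label Cover~\cite{ALMSS,Raz,Feige}. An instance is
a biregular bipartite graph on $A\cup V$ with a map $\pi_{av}:\Sigma_A\to\Sigma_V$ on each edge. A
labeling satisfies an edge if $\pi_{av}$ takes the label of $a$ to the label of $v$. For every
$\eta>0$, there are constant alphabets for which it is NP-hard to distinguish instances where some
labeling satisfies all edges from instances where no labeling satisfies more than an $\eta$ fraction.

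\begin{lemma}\label{lem:lc}
There is a polynomial-time reduction to base systems, with fixed $\delta$ and $t_0$, under which
satisfiable formulas give (Y) and unsatisfiable formulas give (N1).
\end{lemma}

\begin{proof}
Let $D=2^{L+1}$, and choose $\eta$ so that $(16K^2D^2+4K)\eta\leq1/(8K^2)$. By adding unused labels,
assume $|\Sigma_V|\geq2^L$. Let $\delta=1/|\Sigma_V|$, $t_0=\lfloor|\Sigma_V|/2^L\rfloor$, and
$J=\lceil|\Sigma_A|^2/\eta^2\rceil$. Note that $1/t_0\leq D\delta$.

The sites are the pairs $(v,\kappa)\in V\times\Sigma_V$, with the uniform distribution. The hubs are
the pairs $(\vec a,\vec\tau)\in A^J\times\Sigma_A^J$, each of weight $\delta/|A|^J$. To draw a
request of $(v,\kappa)$, pick a uniform $i\in[J]$. Let $a_i$ be a random neighbor of $v$, and let the
other coordinates of $\vec a$ be independent and uniform. The request is
$\{(\vec a,\vec\tau):\pi_{a_iv}(\tau_i)=\kappa\}$.

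Given $h$, let $n(\vec a)=\sum_{\vec\tau}h(\vec a,\vec\tau)$, so that $w(h)=\delta\,\E\,n$. For fixed
$v,i,\vec a$, the requests of the different labels $\kappa$ are disjoint. Also $\vec a$ is uniform
when $v$ is uniform. Hence $\E_\nu\,g_h\leq w(h)$. If a labeling satisfies all edges, then the hubs
and sites that agree with it witness (Y), with coverage $1$.

Now suppose no labeling satisfies more than an $\eta$ fraction of the edges, and let
$w(h)\leq1/t_0$. Then $\E\,n\leq D$. Let $n'=\min\{n,|\Sigma_A|\}$, and define
\[
f(a,\tau)=\E_i\,\E\Big[\min\Big\{1,\sum_{\vec\tau:\,\tau_i=\tau}h(\vec a,\vec\tau)\Big\}
\ \Big|\ a_i=a\Big],
\qquad
G(a)=\E_i\,\E\big[n'(\vec a)\mid a_i=a\big].
\]
Then $\sum_\tau f(a,\tau)\leq G(a)$, and
\begin{equation}\label{eq:proj}
g_h(v,\kappa)\leq\E_{a\sim v}\sum_{\tau:\,\pi_{av}(\tau)=\kappa}f(a,\tau).
\end{equation}
The coordinates of $\vec a$ are independent, so by orthogonality
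$\sum_i\mathrm{Var}(\E[n'\mid a_i])\leq\mathrm{Var}(n')\leq|\Sigma_A|^2$. By convexity,
$\mathrm{Var}(G)\leq|\Sigma_A|^2/J\leq\eta^2$. Since $\E\,G\leq D$, it follows that
$\E\max\{G-D,0\}\leq\eta$.

We can therefore write $f=f_1+f_2$ with $f_1,f_2\geq0$, where $\sum_\tau f_1(a,\tau)\leq D$ for all
$a$ and $\E_a\sum_\tau f_2(a,\tau)\leq\eta$. Let $g_1$ and $g_2$ be the right side
of~\eqref{eq:proj} with $f_1$ and $f_2$ in place of $f$. Then $\E_\nu\,g_2\leq\delta\eta$.

Independently give each $a$ the label $\tau$ with probability $f_1(a,\tau)/D$, and each $v$ the label
$\kappa$ with probability $g_1(v,\kappa)/D$. Use arbitrary labels with the remaining probability. The
expected fraction of satisfied edges is at least $\E_v\sum_\kappa g_1(v,\kappa)^2/D^2$. Hence
$\E_\nu\,g_1^2\leq\delta D^2\eta$. If $g_h\geq1/(2K)$, then $g_1$ or $g_2$ is at least $1/(4K)$. By
Markov's inequality,
\[
\lambda(h)\leq(16K^2D^2+4K)\,\eta\delta\leq\delta/(8K^2),
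\]
which proves (N1).
\end{proof}

For the second base system, we use Theorem 3.5 of Raghavendra, Steurer and Tulsiani~\cite{RST}. In a
weighted graph, let $\mu$ be the stationary measure, and let $\gamma(P)$ be the probability that a
random edge has both ends in $P$. Under SSEH, for every positive integer $n_1$ and all
$\epsilon,\zeta>0$, it is NP-hard to distinguish the following two cases.
\begin{itemize}
\item Some set of measure $1/n_1$ has edge expansion at most $\epsilon+o(\epsilon)$.
\item Every set $P$ satisfies $\gamma(P)\leq\Gamma_{1-\epsilon/2}(\mu(P))+\zeta$.
\end{itemize}
Here $\Gamma_\varrho(x)$ is the probability that two standard Gaussians with correlation $\varrho$
both lie in a given half-line of measure $x$. Gaussian hypercontractivity gives
$\Gamma_\varrho(x)\leq x^{2/(1+\varrho)}$, so $\Gamma_{1-\epsilon/2}(x)\leq x^{1+\epsilon/4}$.

\begin{lemma}\label{lem:sse}
Under SSEH, there is a polynomial-time reduction to base systems with singleton requests, with fixed
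$\delta$ and $t_0$, under which satisfiable formulas give (Y) and unsatisfiable formulas give (N1)
and (N2).
\end{lemma}

\begin{proof}
Choose the constants in the following order. Take $\epsilon$ so small that the expansion in the first
case is at most $1/(2K)$, and let $\psi(x)=4K(6Kx)^{1+\epsilon/4}$. Take $t_0$ so large that
$\psi(x)\leq x/(8K^2)$ for all $x\leq1/t_0$. Take $n_1$ so large that $\delta=3/(2n_1)$ satisfies
$\delta\leq1/(K^2t^3)$ and $\psi(Kt\delta)\leq\delta/(16K)$. Finally, let $\zeta=\delta/(128K^3)$.

Round the edge distribution to a symmetric one with a polynomially bounded common denominator, and
delete isolated vertices. We can make the change in total variation smaller than any fixed constant.
So in the first case some set has measure in $[\delta/2,\delta]$ and expansion at most $1/K$. In the
second case $\gamma(P)\leq\mu(P)^{1+\epsilon/4}+2\zeta$ for all $P$.

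Let the sites and the hubs each be a copy of the vertex set, with $\nu=w=\mu$. A request of a site is
a single random neighbor. By stationarity, $\E_\nu\,g_h=w(h)$. In the first case, taking $H_0$ and
$T_0$ to be the non-expanding set gives (Y).

In the second case, let $x=w(h)$, $P_1=\{g_h\geq1/(2K)\}$, and $P_2=\{h\geq1/(4K)\}$. By Markov's
inequality, $\mu(P_1\cup P_2)\leq6Kx$. A random neighbor of any vertex of $P_1$ lies in $P_2$ with
probability at least $1/(4K)$. Therefore
\[
\lambda(h)=\mu(P_1)\leq4K\gamma(P_1\cup P_2)\leq\psi(x)+\frac{\delta}{16K^2}.
\]
The choices of $t_0$ and $\delta$ now give (N1) and (N2).
\end{proof}

Theorem~\ref{thm:cover} follows by applying Lemma~\ref{lem:amplify} to the base systems of
Lemmas~\ref{lem:lc} and~\ref{lem:sse}.

\end{document}
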